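\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\P{\mathbb P}
\def\Q{\mathbb Q}\def\W{\mathbb W}\def\d{\mathrm d}
\def\Hc{\mathcal H}\def\Fc{\mathcal F}\def\Gc{\mathcal G}
\def\Tc{\mathcal T}\def\Ec{\mathcal E}\def\Kc{\mathcal K}

\begin{document}

\title{The entropy cost of short memory\\ in Schr\"odinger bridges for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger bridge of Hamdouche, Henry-Labord\`ere and Pham generates the joint law $\mu$ of a time series by a diffusion in $\R^d$ whose drift reads all the earlier observations. We determine the cost in relative entropy of restricting the drift to the last $\delta$ units of time of the path. Suppose that $\mu$ has a density and is not Markov, and fix a sufficiently small positive tolerance in total variation. As $\delta\to0$, with $\mu$ and the dates fixed, the least entropy is of order $\ln(1/\delta)$ when $d\ge2$, and of order $\ln^2(1/\delta)$ when $d=1$.

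The same orders hold for exact generation if, in addition, $\mu$ has moments of all orders and a smooth log-density with polynomially growing derivatives. This covers their GARCH example and fractional Brownian motion with $H\ne1/2$, on three or more equally spaced dates. The upper bounds store a latent label in the digits of the position. The lower bounds estimate the energy needed to separate two Brownian populations with the same initial law.
\end{abstract}

\section{Introduction}

Synthetic time series are used for stress testing and for training hedging strategies, and their value depends on how well they reproduce temporal dependence. The Schr\"odinger bridge for time series (SBTS) of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} reproduces it exactly. Among the diffusions with unit volatility and a prescribed joint law $\mu$ at dates $t_1<\dots<t_N$, it selects the one closest to Brownian motion in relative entropy. The resulting drift depends on all the values generated so far, which is a major difficulty in applications.

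Several lines of work bear on this path dependence. \emph{Kernel estimation} of the drift is analyzed in \cite{MP,SSS}. \emph{Markovian truncation} to the last $k$ observations is proposed for long series in \cite{ABCP}, under the assumption that the data are Markov of order $k$. \emph{Attention over the history} is used in \cite{ABC}, where examples illustrate why a Markov drift is not enough. \emph{Mimicking theorems} \cite{Gy,BS} remove path dependence, but they preserve laws at a single time rather than joint laws. Finally, \emph{memory lower bounds} are known for window predictors \cite{SKLV}, linear recurrent states \cite{So} and finite-state generators \cite{FM}.

In this paper, we ask how far the path dependence of SBTS can be reduced. The drift may read the path only on a window $[t-\delta,t]$, where $\delta$ is much smaller than the gaps between dates. At most times it therefore sees no observation at all. We show that every law with a density can still be generated to any accuracy in total variation, and that sufficiently regular laws can be generated exactly. For a non-Markov law and a fixed small positive tolerance, or zero tolerance in the regular case, the least entropy is of order
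\[
\psi_d(\delta):=\begin{cases}\ln^2(1/\delta),& d=1,\\ \ln(1/\delta),& d\ge2.\end{cases}
\]
Here is the intuition. At an observation date the position is prescribed, so information about the past must sit in the window, at spatial scale about $\sqrt\delta$. It is expensive to keep it there, and moving it to a macroscopic scale takes $\ln(1/\delta)$ doublings. In the plane each doubling has bounded cost. On the line, paths carrying different information must cross at each doubling, and each crossing costs another logarithm.

Our question differs from those of \cite{SKLV,So,FM}, which are posed in discrete time and leave no path between observations in which to store information. Closer in spirit is \cite{WKO}, which counts the hidden states and time steps needed to implement a function by finite-state Markov dynamics in continuous time. The obstruction to crossing for scalar Markov diffusions goes back to \cite{KM}. We know of no earlier bound on the growth of the entropy as the window shrinks. Our lower bound borrows from work on Bressan's mixing problem \cite{Br}: logarithmic measures of mixing, due to Bianchini and developed in \cite{HSSS,Le}, maximal functions as in \cite{CDL}, and interpolation as in \cite{Se}. Those works concern a single flow whose velocity gradient is controlled. Here there are two compressible flows and no such control, and we measure mixing in the mass coordinate. The upper bound starts from a mixture of product laws, as in distributed simulation \cite{Wy,LE}.

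We end by applying the results to the three synthetic models of \cite{HHP}.

\section{Problem formulation}

We keep the setting of \cite{HHP}. The grid $\Tc=\{t_1<\dots<t_N=T\}\subset(0,\infty)$ is fixed, $t_0=0$, and $\mu$ is a law on $(\R^d)^N$. On $\Omega=C([0,T];\R^d)$, let $X$ be the canonical process, $(\Fc_t)$ its filtration, and $\W$ the Wiener measure started at $0$. We write $\W_x$ or $\W_\nu$ for other initial conditions, and use the same letter for a law and its density.

If the relative entropy $\Hc(\P|\W)$ is finite, there is an adapted drift $\alpha$ such that $X-\int_0^\cdot\alpha_s\d s$ is a Brownian motion under $\P$, and
\begin{equation}
\Hc(\P|\W)=\frac12\E_\P\int_0^T|\alpha_t|^2\d t,
\end{equation}
see \cite{Fo}. The same identity holds on each $\Fc_t$. The chain rule and convexity of entropy then give, for $s<t$,
\begin{equation}\label{local}
\E_\P\Big[\Hc\big(\P(X_{[s,t]}\in\cdot\,|X_s)\,\big|\,\W_{X_s}\big)\Big]\le\frac12\E_\P\int_s^t|\alpha_u|^2\d u .
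\end{equation}
These facts also hold for a process with initial law $\nu$ and reference $\W_\nu$.

We say that a law $\P$ of finite entropy has \emph{memory $\delta$} if, for some Borel function $\mathrm a$,
\[
\alpha_t=\mathrm a\big(t,X_{[(t-\delta)^+,t]}\big),\qquad \d t\otimes\d\P\text{-a.e.}
\]
Let $\P_\Tc$ be the law of $(X_{t_1},\dots,X_{t_N})$, and $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. For $\eta\ge0$, the problem is to estimate
\begin{equation}
V(\delta,\eta):=\inf\big\{\Hc(\P|\W):\ \P\text{ has memory }\delta,\ \mathrm{TV}(\P_\Tc,\mu)\le\eta\big\}.
\end{equation}
Theorem 3.1 of \cite{HHP} gives $V(T,0)=\Hc(\mu|\W_\Tc)$ when this is finite. We shall use the following form of the constraint, where $\Gc_t=\sigma(X_{[(t-\delta)^+,t]})$.

\begin{lem}\label{markov}
A law $\P$ of finite entropy has memory $\delta$ if and only if, for every $t$, $\Fc_t$ and $X_{[t,T]}$ are conditionally independent given $\Gc_t$.
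\end{lem}
\begin{proof}
Suppose that $\P$ has memory $\delta$, and define $\alpha$ on all of $\Omega$ through $\mathrm a$. Girsanov's theorem, applied until $\int_0^\cdot|\alpha|^2$ reaches $n$, gives as $n\to\infty$
\[
\frac{\d\P}{\d\W}=1_{\{\int_0^T|\alpha|^2<\infty\}}\exp\Big(\int_0^T\alpha_s\cdot\d X_s-\frac12\int_0^T|\alpha_s|^2\d s\Big).
\]
Splitting the integrals at $t$, we see that this is a function of $X_{[0,t]}$ times a function of $X_{[(t-\delta)^+,T]}$. The conditional independence holds under $\W$, and such a density preserves it.

Conversely, for a.e.\ $t$, $\alpha_t$ is the limit in $L^2(\P)$ of $h^{-1}\E_\P[X_{t+h}-X_t|\Fc_t]$ as $h\downarrow0$, so it is $\Gc_t$-measurable. We take for $\mathrm a$ the conditional expectation of $\alpha$ under $\d t\otimes\d\P$, given the time and the window.
\end{proof}

\section{Cost of the Schr\"odinger bridge with short memory}

We assume that $\mu$ has a density. It is called Markov if $X_{t_1},\dots,X_{t_N}$ is a Markov chain under $\mu$. For exact generation we use the following condition.

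\medskip\noindent\textbf{(M)} $\Hc(\mu|\W_\Tc)<\infty$, and $\mu=\sum_{u\ge1}p_u\,\nu_{u,1}\otimes\dots\otimes\nu_{u,N}$ is a finite or countable mixture with $\sum_up_u^{1/6}<\infty$, each $\nu_{u,i}$ being a probability measure on a cube $z_{u,i}+[0,1)^d$, $z_{u,i}\in\Z^d$.
\medskip

\begin{thm}\label{main}
Suppose that $\mu$ has a density and is not Markov. There are $\eta_0,c>0$ such that, for each $\eta\in(0,\eta_0]$, there is $C<\infty$ with
\[
c\,\psi_d(\delta)\le V(\delta,\eta)\le C\,\psi_d(\delta)\qquad\text{for all sufficiently small }\delta .
\]
For $\eta=0$ the lower bound still holds, and the upper bound holds under {\rm(M)}.
\end{thm}
\begin{proof}
The lower bound follows from Proposition \ref{lower}. Under (M), the upper bound for $\eta=0$ is Proposition \ref{upper}. Any density is within distance $\eta>0$ of a finite mixture of uniform laws on dyadic cubes of side at most one. Such a mixture satisfies (M), which gives the upper bound for $\eta>0$.
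\end{proof}

\begin{rem}
The constants may depend on $\mu$ and $\Tc$, and $C$ also on $\eta$. We do not determine the leading constant. The non-Markov assumption cannot be dropped, since $V=0$ for $\mu=\W_\Tc$.
\end{rem}

The next result gives a simple criterion for (M).

\begin{prop}\label{smooth}
Suppose that $\mu$ has moments of all orders and a smooth positive density, and that every partial derivative of $\ln\mu$ has at most polynomial growth. Then {\rm(M)} holds.
\end{prop}
\begin{proof}
The entropy is finite because $|\ln\mu|$ has polynomial growth. Let $D=dN$ and $k=6D+1$. Cut each cube $z+[0,1)^D$, $z\in\Z^D$, into subcubes of side $1/m_z$. For a subcube $Q$ with center $y$, put $g(x)=\mu(y+x/m_z)/\mu(y)-1$. We can choose integers $m_z$ of polynomial growth for which all these functions have norm in $C^k([-1,1]^D)$ below any prescribed constant.

Multiply $g$ by a fixed cutoff supported in $(-1,1)^D$ and equal to one on $[-\frac12,\frac12]^D$, and expand it in a real Fourier series. On the smaller cube this gives $g=\sum_ja_je_j$, where $a_j\ge0$ and each $e_j$ has the form $\prod_{l=1}^D\varphi_l(x_l)$ with $|\varphi_l|\le1$. The coefficients at frequency $\xi$ are $O(\|g\|_{C^k}(1+|\xi|)^{-k})$, so we may arrange that $\sum_ja_j^{1/6}\le\frac12$. Now
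\[
1+g=\Big(1-\sum_ja_j\Big)+\sum_ja_j(1+e_j),\qquad
1+\prod_l\varphi_l=2^{1-D}\sum_{\substack{s\in\{\pm1\}^D\\ s_1\cdots s_D=1}}\prod_l(1+s_l\varphi_l).
\]
The second identity is a standard device for separable states \cite{BCJ}. Thus $\mu1_Q$ is a sum of nonnegative product functions. One has mass at most $2\mu(Q)$, and for each $j$ there are $2^{D-1}$ of mass at most $4a_j\mu(Q)$. Consequently,
\[
\sum_up_u^{1/6}\le C\sum_zm_z^D\,\mu\big(z+[0,1)^D\big)^{1/6},
\]
which is finite by the moment assumption.
\end{proof}

\section{Lower bound}

If $\mu$ is not Markov, there are an index $2\le i\le N-1$ and a Borel set $\Theta\subset\R^d$ such that
\[
f:=\mu(X_{t_{i+1}}\in\Theta|X_{t_1},\dots,X_{t_i})-\mu(X_{t_{i+1}}\in\Theta|X_{t_i})
\quad\text{satisfies}\quad \beta:=\tfrac14\E_\mu[f^2]>0 .
\]
We show that the cost is paid immediately after each such date.

\begin{prop}\label{lower}
Let $\mu$ have a density, and let $i,\beta$ be as above. There is $c_d>0$, depending only on $d$, such that for all sufficiently small $\delta$, every $\P$ with memory $\delta$ and $\mathrm{TV}(\P_\Tc,\mu)\le\beta/3$ satisfies
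\[
\frac12\E_\P\int_{t_i}^{t_i+\delta^{1/4}}|\alpha_t|^2\d t\ \ge\ c_d\,\beta^5\,\psi_d(\delta).
\]
\end{prop}

\subsection{Separation of two Brownian populations}

The main estimate makes no assumption on memory.

\begin{prop}\label{sep}
Let $\Lambda\ge1$, let $\nu\le\Lambda1_{\{|x|\le\Lambda\}}$ be a probability density, and let $0<\varepsilon<\tau\le1$. Let $\Q^+,\Q^-$ be laws on $C([0,\tau];\R^d)$ with initial law $\nu$ and
\[
\Ec:=\Hc(\Q^+|\W_\nu)+\Hc(\Q^-|\W_\nu)<\infty .
\]
Denote their marginals by $\rho_t^\pm$, and suppose that the overlap $O_t=\int\rho_t^+\wedge\rho_t^-\,\d x$ satisfies $\int_0^\tau O_t\d t\le\varepsilon$. If $\ell:=\ln(\tau/\varepsilon)\ge\ell_0(d,\Lambda)$, then $\Ec\ge c\ell$, and $\Ec\ge c\ell^2$ when $d=1$. Here $c>0$ depends only on $d$.
\end{prop}
\begin{proof}
Put $R=\Ec+\Lambda^2$. It suffices to prove both bounds for $R$. Constants $C$ depend only on $d$. Let $k_r$ be the product of $d$ logistic densities $1/(4r\cosh^2(x/2r))$, so that $|\partial_lk_r|\le k_r/r$. Write $S(\rho)=-\int\rho\ln\rho$ and $I(\rho)=\int|\nabla\rho|^2/\rho$.

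\medskip\noindent\emph{Step 1: energy estimates.} This step is classical, see \cite{Fo}. Each flow $\rho=\rho^\pm$ has second moments at most $CR$. It solves $\partial_t\rho+\operatorname{div}(\rho\bar\alpha)=\frac12\Delta\rho$, where $\bar\alpha(t,x)=\E[\alpha_t|X_t=x]$. For $\rho^r=\rho*k_r$, the inequalities of Young and Jensen give
\[
\frac{\d}{\d t}S(\rho_t^r)=\frac12I(\rho_t^r)-\int\nabla\ln\rho_t^r\cdot\big((\rho_t\bar\alpha)*k_r\big)\ge\frac14I(\rho_t^r)-\E|\alpha_t|^2 .
\]
The computation is justified because $\nabla\ln\rho^r$ is bounded. For $r\le1$ we have $S(\rho_0^r)\ge-\ln\Lambda$ and $S(\rho^r_\tau)\le CR$. Letting $r\to0$, lower semicontinuity yields $\int_0^\tau I(\rho_t)\d t\le CR$. The fluxes $j^\pm=\rho^\pm\bar\alpha^\pm-\frac12\nabla\rho^\pm$ therefore satisfy $\partial_t\rho^\pm+\operatorname{div}j^\pm=0$ and
\begin{equation}\label{budget}
\int_0^\tau(I_t+\Kc_t)\d t\le CR,\qquad I_t:=\sum_\pm I(\rho_t^\pm),\quad\Kc_t:=\sum_\pm\int\frac{|j_t^\pm|^2}{\rho_t^\pm}.
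\end{equation}
We also record that
\begin{equation}\label{L1}
\|\rho_t^\pm-\rho_t^\pm*k_r\|_1\le Cr\|\nabla\rho_t^\pm\|_1\le Cr\sqrt{I_t}.
\end{equation}

\noindent\emph{Step 2: the bound in any dimension.} Let $w_t=\int_0^t\sqrt{\Kc_s}\d s$. The continuity equation gives $\|(\rho_t^\pm-\nu)*k_r\|_1\le Cw_t/r$. Hence, for every $r>0$,
\[
2(1-O_t)=\|\rho_t^+-\rho_t^-\|_1\le C\big(r\sqrt{I_t}+w_t/r\big).
\]
Optimizing in $r$, we get $(1-O_t)^2\le Cw_t\sqrt{I_t}$. By the Cauchy--Schwarz and Hardy inequalities,
\[
\ell-2\le\int_\varepsilon^\tau(1-O_t)^2\frac{\d t}t\le C\Big(\int_0^\tau\frac{w_t^2}{t^2}\d t\Big)^{1/2}\Big(\int_0^\tau I_t\d t\Big)^{1/2}\le CR .
\]
This proves the first claim. From now on $d=1$, and we may assume that $R\le\ell^2$.

\medskip\noindent\emph{Step 3: a mixing functional.} For $r>0$, define at each time
\[
a=\rho^+*k_r,\quad b=\rho^-*k_r,\quad n=a+b,\quad F(x)=\int_{-\infty}^xn,\quad m=rn .
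\]
Since $|a'|\le a/r$ and $|b'|\le b/r$, we have
\begin{equation}\label{lip}
|m(y)-m(x)|\le|F(y)-F(x)|.
\end{equation}
If $|F(y)-F(x)|\le m(x)/2$, then $m\ge m(x)/2$ between $x$ and $y$, so $|y-x|\le r$. As $\ln(b/n)$ is $2/r$-Lipschitz,
\begin{equation}\label{harnack}
|F(y)-F(x)|\le m(x)/2\quad\Longrightarrow\quad(b/n)(y)\le e^2\,(b/n)(x).
\end{equation}
Fix a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals one outside $(-\frac12,\frac12)$. Put $K(h,m)=\chi(h/m)/|h|$ and
\[
\Phi_r(t)=\iint a(x)\,b(y)\,K\big(F(y)-F(x),m(x)\big)\,\d x\,\d y .
\]
Informally, $\Phi_r$ counts the mass scales above $m$ at which the populations are mixed. We have
\[
|\partial_hK|\le Ch^{-2}1_{\{|h|\ge m/4\}},\qquad|\partial_mK|\le Cm^{-2}1_{\{|h|\le m/2\}}.
\]
Evaluate these at $h=F(y)-F(x)$ and $m=m(x)$. By \eqref{lip}, $|h|\ge m(x)/4$ implies $|h|\ge m(y)/5$. Using $a,b\le F'$ and \eqref{harnack}, we obtain
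\begin{equation}\label{kern}
\int b(y)|\partial_hK|\d y\le\frac C{m(x)},\quad
\int a(x)|\partial_hK|\d x\le\frac C{m(y)},\quad
\int b(y)|\partial_mK|\d y\le\frac{C\,b(x)}{n(x)m(x)}.
\end{equation}

\noindent\emph{Step 4: variation in time.} Let $A=|j^+|*k_r$ and $B=|j^-|*k_r$. We claim that, for $t\le\tau$,
\begin{equation}\label{var}
\Phi_r(0)\le\Phi_r(t)+\frac Cr\int_0^\tau D_r(s)\d s,\qquad D_r:=\int\frac{bA+aB}{n}\,\d x .
\end{equation}
Let $x_t$ and $y_t$ be quantiles of fixed orders of $a$ and $b$. The distribution functions of $a$ and $b$ are absolutely continuous in time with values in $C^2_b(\R)$, and the densities are positive. Hence the quantiles are absolutely continuous. They move with velocities $v=(j^+*k_r)/a$ and $w=(j^-*k_r)/b$. Since $\partial_tF=-(av+bw)$,
\[
\frac{\d}{\d t}F(t,x_t)=b(v-w)(x_t),\qquad\frac{\d}{\d t}F(t,y_t)=a(w-v)(y_t),
\]
\[
\Big|\frac{\d}{\d t}m(t,x_t)\Big|=r\big|n'v-(av+bw)'\big|(x_t)\le(n|v|+A+B)(x_t).
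\]
Now $\Phi_r(t)$ is the integral of $K(F(y_t)-F(x_t),m(x_t))$ over the two quantile orders. By \eqref{kern}, the integral of the absolute time derivative of this integrand is at most
\[
C\int\Big[\frac{ab|v-w|}{m}+\frac{ab\,(n|v|+A+B)}{nm}\Big]\d x\le C\int\frac{bA+aB}{m}\d x=\frac CrD_r,
\]
where we used $a|v|\le A$ and $b|w|\le B$. Tonelli's theorem gives \eqref{var}.

\medskip\noindent\emph{Step 5: summation over scales.} We show next that
\begin{equation}\label{sum}
\int_{\sqrt\varepsilon}^\infty\int_0^\tau D_r(t)\,\d t\,\frac{\d r}{r^2}\le CR .
\end{equation}
Fix a time with $I_t<\infty$, and put $g_\pm=\sqrt{\rho^\pm}$. Let $G$ be the uncentered maximal function of $|g_+'|+|g_-'|$. Then $|g_\pm(z)-g_\pm(x)|\le G(x)|z-x|$, and $\|G\|_2^2\le CI_t$ by the Hardy--Littlewood inequality. The variance of $k_r$ is less than $4r^2$, so Minkowski's inequality in $L^2(k_r(y-z)\d z)$ gives
\[
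\sqrt{a(y)}\ge g_+(x)-\zeta,\qquad\sqrt{b(y)}\le g_-(x)+\zeta,\qquad\zeta:=G(x)(|y-x|+2r).
\]
Suppose that $g_+(x)>0$, and put $\omega=1\wedge(\rho^-/\rho^+)$. Treating separately the cases $\zeta\le g_+(x)/2$ and $\zeta>g_+(x)/2$, we find
\[
(b/n)(y)\le8\,\omega(x)+8\big(1\wedge\zeta^2/g_+(x)^2\big).
\]
By Jensen's inequality, $k_r*(b/n)\le C\omega+C(1\wedge r^2G^2/g_+^2)$ at $x$. Therefore
\[
\int_{\sqrt\varepsilon}^\infty k_r*(b/n)\,\frac{\d r}{r^2}\le C\Big(\frac{\omega}{\sqrt\varepsilon}+\frac G{g_+}\Big)\qquad\text{on }\{\rho^+>0\}.
\]
We have $\int bA/n=\int|j^+|\,k_r*(b/n)$ and $\rho^+\omega^2\le\rho^+\wedge\rho^-$, and $j^+$ vanishes a.e.\ on $\{\rho^+=0\}$. The Cauchy--Schwarz inequality, and the same argument for $aB/n$, give
\[
\int_{\sqrt\varepsilon}^\infty D_r(t)\frac{\d r}{r^2}\le C\sqrt{\Kc_t}\,\sqrt{O_t/\varepsilon+I_t}.
\]
Integrating in time and using \eqref{budget} proves \eqref{sum}.

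\medskip\noindent\emph{Step 6: the functional decreases by order $\ell$.} Put $\lambda=\sqrt\tau$, and let
\begin{equation}\label{range}
\sqrt\varepsilon=\lambda e^{-\ell/2}\le r\le\lambda e^{-\ell/4}.
\end{equation}
We use the mass coordinate $q=F(x)\in(0,2)$. With $\theta=a/n$,
\[
\Phi_r=\iint\theta(q)\big(1-\theta(q')\big)K\big(q'-q,m(q)\big)\d q\,\d q' .
\]
At time $0$ we have $\theta=\frac12$ and $m\le2\Lambda r$. Thus
\begin{equation}\label{start}
\Phi_r(0)\ge\frac12\int_{\Lambda r}^2\frac{2-h}h\d h\ge\ln\frac1r-\ln\Lambda-1 .
\end{equation}
By Markov's inequality, we can fix $t\in(0,\tau)$ with $I_t\le C\ell^2/\tau$ and $O_t\le3e^{-\ell}$. At this time we use
\[
K(h,m)\le\frac1{|h|+\lambda}+\frac{\lambda\,1_{\{|h|\ge m/4\}}}{|h|(|h|+\lambda)} .
\]
The first kernel equals $\int_0^\infty e^{-s(|h|+\lambda)}\d s$, so it defines a positive semidefinite form $\langle\cdot,\cdot\rangle$. Its contribution is
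\[
\langle\theta,1-\theta\rangle=\tfrac14\langle1,1\rangle-\tfrac14\langle2\theta-1,2\theta-1\rangle\le\ln(1+2/\lambda).
\]
For the second kernel, let $\Gamma$ be the maximal function on $(0,2)$ of $|\partial_qa|+|\partial_qb|$. Convolution decreases Fisher information, so $\int\Gamma^2\d q\le C\int(a'^2+b'^2)/n\,\d x\le CI_t$. Moreover,
\[
|\theta(q')-\theta(q)|\le\frac{|a(q')-a(q)|+|b(q')-b(q)|}{n(q)}\le\frac{|q'-q|\,\Gamma(q)}{n(q)} .
\]
Hence $\theta(q)(1-\theta(q+h))\le\theta(1-\theta)(q)+1\wedge(|h|\Gamma/n)(q)$. The second kernel thus contributes at most
\begin{equation}\label{rest}
2\int\theta(1-\theta)\ln\Big(1+\frac{4\lambda}{rn}\Big)\d q+2\int\Big[1+\ln\Big(1+\frac{\lambda\Gamma}n\Big)\Big]\d q .
\end{equation}
We split the logarithms by $\ln(1+st)\le\ln(1+s)+\ln(1+t)$. By \eqref{L1} and \eqref{range},
\[
\int\theta(1-\theta)\d q\le\int a\wedge b\,\d x\le O_t+Cr\sqrt{I_t}\le C\ell e^{-\ell/4},\qquad\ln(1+4\lambda/r)\le C\ell .
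\]
Jensen's inequality gives $\int\ln(1+\lambda\Gamma)\d q\le C\ln\ell$. Finally, take $\varphi(x)=1/(1+x^2)$. From $1+1/n\le(1+1/\varphi)(1+\varphi/n)$ and the bound on second moments,
\[
\int\ln(1+1/n)\d q\le\int n\ln(2+x^2)\d x+\pi\le C\ln\ell .
\]
So \eqref{rest} is at most $C\ln\ell$, and $\Phi_r(t)\le\ln(1/\lambda)+C\ln\ell$. Together with \eqref{start}, this gives $\Phi_r(0)-\Phi_r(t)\ge\ell/8$ on the range \eqref{range}, once $\ell\ge\ell_0$. That range has measure $\ell/4$ for $\d r/r$. By \eqref{var} and \eqref{sum}, we conclude that $\ell^2/32\le CR$.
\end{proof}

\subsection{From short memory to separation}

\begin{proof}[Proof of Proposition \ref{lower}]
Put $L=\ln(1/\delta)$ and $\eta=\beta/3$. Call $E$ the energy to be bounded. We may assume that $E\le L^2$. From now on time is measured from $t_i$, so $X_0$ denotes the value at that date.

Let $M_t$ be the conditional probability under $\P$, given the whole past up to time $t$, that the next observation falls in $\Theta$. This martingale is continuous because $\P\ll\W$. By Lemma \ref{markov}, $M_t$ is a.s.\ a function of $X_{[t-\delta,t]}$ for $\delta\le t\le\delta^{1/4}$.

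Let $\xi$ be the indicator that the next observation falls in $\Theta$. For any Borel $\varphi:\R^d\to[0,1]$, we have $\E_\mu[f(\xi-\varphi(X_0))]=4\beta$, and the integrand lies in $[-1,1]$. Hence, for $t\ge0$,
\begin{equation}\label{far}
\E_\P|M_t-\varphi(X_0)|\ge\E_\P[f(\xi-\varphi(X_0))]\ge4\beta-2\eta .
\end{equation}

\noindent\emph{Step 1: two classes of paths.} Let $\kappa=\lceil16/\beta^2\rceil$ and $s_k=\delta^{1/2-k/(4\kappa)}$ for $0\le k\le\kappa$. By orthogonality of increments, some interval $[s,\tau]=[s_k,s_{k+1}]$ has $\E(M_\tau-M_s)^2\le1/\kappa$. By Doob's inequality, the expected oscillation of $M$ on it is at most $4/\sqrt\kappa\le\beta$. For $y\in(0,1)$, define
\[
U_y^+=\Big\{\min_{[s,\tau]}M>y\Big\},\qquad U_y^-=\Big\{\max_{[s,\tau]}M\le y\Big\}.
\]
Then $\int_0^1\P\big((U_y^+\cup U_y^-)^c\big)\d y\le\beta$. Let $p_y(x)=\P(M_s>y|X_0=x)$ and $\varphi=\int_0^11_{\{p_y>1/2\}}\d y$. Since $M_s=\int_0^11_{\{M_s>y\}}\d y$, \eqref{far} gives
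\[
4\beta-2\eta\le\int_0^1\E\big[(p_y\wedge(1-p_y))(X_0)\big]\d y .
\]
We can therefore fix $y$ such that the densities $\pi^\pm$ of $\P(U_y^\pm,X_0\in\cdot)$ satisfy $\int\pi^+\wedge\pi^-\ge3\beta-2\eta$.

\medskip\noindent\emph{Step 2: equal initial laws.} Choose $\Lambda\ge1$ such that the $i$-th marginal $\mu_i$ satisfies $\int(\mu_i-\Lambda1_{\{|x|\le\Lambda\}})^+\le\beta$. The function $\pi^+\wedge\pi^-\wedge\Lambda1_{\{|x|\le\Lambda\}}$ then has integral at least $2\beta-3\eta=\beta$. Let $\nu$ be its normalization.

Let $\Q$ be the law of $X_{[0,\tau]}$, with initial law $\Q_0$. Since $s\ge\delta$, the events $U_y^\pm$ are determined by this part of the path. Define
\[
\Q^\pm=1_{U_y^\pm}\,\frac{\nu}{\pi^\pm}(X_0)\,\Q .
\]
Both laws start from $\nu$, and $\Q^\pm\le\Q/\beta$. By \eqref{local}, $\Hc(\Q|\W_{\Q_0})\le E$. Consequently,
\[
\Hc(\Q^\pm|\W_\nu)\le\Hc(\Q^\pm|\W_{\Q_0})\le\ln\frac1\beta+\frac1\beta\E_\Q\Big[\ln^+\frac{\d\Q}{\d\W_{\Q_0}}\Big]\le\frac{E+2}\beta .
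\]
In the notation of Proposition \ref{sep}, $\Ec\le2(E+2)/\beta$.

\medskip\noindent\emph{Step 3: small overlap.} For $t\in[s,\tau-\delta]$, the event $U=\{M_{t+\delta}>y\}$ depends only on $X_{[t,t+\delta]}$. It has probability one under $\Q^+$ and zero under $\Q^-$. Given $X_t=x$, the entropies of the two laws of this window relative to $\W_x$ thus add up to at least
\[
-\ln\W_x(U)-\ln(1-\W_x(U))\ge\ln4>1 .
\]
Integrating against $\rho_t^+\wedge\rho_t^-$ and using \eqref{local}, we get
\[
O_t\le\sum_\pm\frac12\E_{\Q^\pm}\int_t^{t+\delta}|\alpha_u^\pm|^2\d u,
\]
where $\alpha^\pm$ are the drifts of $\Q^\pm$. Hence $\int_0^\tau O_t\d t\le s+\delta+\delta\Ec\le2s$ for small $\delta$, because $s\ge\sqrt\delta$.

We apply Proposition \ref{sep} with the constant $\Lambda/\beta$, with $\varepsilon=2s$, and with $\ell=L/(4\kappa)-\ln2$. It gives $2(E+2)/\beta\ge c\beta^4\psi_d(\delta)$ for $\delta$ below a threshold independent of $\P$. This proves the result.
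\end{proof}

\section{Generation with short memory}

\begin{prop}\label{upper}
Under {\rm(M)}, there is $C<\infty$ such that $V(\delta,0)\le C\psi_d(\delta)$ for all $\delta\in(0,\frac12]$.
\end{prop}

We construct one process for each component $u$ of the mixture, in such a way that $u$ can be read from the position at the intermediate times of a fine grid. For a step of length $h$ from $Y$ to $Y'$, define the cost
\begin{equation}\label{cost}
c_h(Y,Y')=-S(Y'|Y)+\frac{\E|Y'-Y|^2}{2h}+\frac d2\ln(2\pi h),
\end{equation}
where $S$ denotes differential entropy. This is the mean entropy of the transition relative to $\mathcal N(Y,hI_d)$. If a Markov chain started at $0$ is interpolated by Brownian bridges, its entropy relative to $\W$ is the sum of its step costs.

\subsection{Storing a label in the position}

Put $\mathsf p=2$ if $d=1$, and $\mathsf p=1$ if $d\ge2$.

\begin{lem}\label{funnel}
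Fix $\Delta>0$. For each integer $J\ge1$, there are an integer $n\in[4^J,C4^J]$ and Borel sets $D_{k,u}\subset\R^d$, disjoint in $u\ge1$ for each $1\le k\le n$, with the following property. Put $\sigma=2^{-J}$ and $h=\Delta/(2n+1)$. For every $u\ge1$ and every law $\nu$ on a cube $z+[0,1)^d$, $z\in\Z^d$, there are bounded random variables $Y_0\sim\nu,Y_1,\dots,Y_n$ such that:
\begin{itemize}
\item[(i)] for $k\ge1$, $Y_k$ belongs to $D_{k,u}$ and has a bounded density;
\item[(ii)] $\sum_{k<n}c_h(Y_k,Y_{k+1})\le C(u^4+|z|^2)J^{\mathsf p}$;
\item[(iii)] $Y_n\in\sigma(z+[0,1)^d)$, with density at most $(10u^2/\sigma)^d$.
\end{itemize}
The constant $C$ depends only on $d$ and $\Delta$.
\end{lem}
\begin{proof}
Let $c_u=1/(2u)$ and $w_u=1/(10u^2)$. The intervals $L_u=[c_u-w_u,c_u+w_u]$ are disjoint subsets of $(0,1)$.

Let $Z$ be independent of $Y_0$, with independent coordinates, each a stationary Brownian motion conditioned to stay in $(-1,1)$. A coordinate has density $\cos^2(\pi x/2)$ and drift $-\frac\pi2\tan(\pi x/2)$, and the mean square of this drift is $\pi^2/4$. For $t\in[h,nh]$ we set
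\[
Y(t)=\gamma(t)+\varrho(t)\big(c_u\mathbf1+w_uZ_{\phi(t)}\big),\qquad\phi(t)=\int_h^t\frac{\d s}{w_u^2\varrho(s)^2},
\]
and $Y_k=Y(kh)$ for $k\ge1$. Here $\mathbf 1=(1,\dots,1)$, the scale $\varrho>0$ is deterministic, and the curve $\gamma$ is a function of $Y_0$. Both are continuous and are built from two kinds of moves.
\begin{itemize}
\item In a \emph{translation}, $\varrho$ is constant and $\gamma$ is affine in time. It lasts $(\varrho/\sigma)^2$ steps.
\item In a \emph{rescaling} from $\varrho_0$ to $\varrho_1$, the square $\varrho^2$ is affine in time. It lasts $|\varrho_1^2-\varrho_0^2|/\sigma^2$ steps. Unless specified otherwise, $\gamma$ stays fixed.
\end{itemize}
Let $\xi_j=2^{-j}\lfloor2^jY_0\rfloor$, coordinatewise. We start from $(\gamma,\varrho)=(\xi_J,\sigma)$. For $j=J,\dots,1$, we pass from $(\xi_j,2^{-j})$ to $(\xi_{j-1},2^{1-j})$ as follows.
\begin{itemize}
\item If $d\ge2$, translate the first coordinate of $\gamma$ to that of $\xi_{j-1}$. Then translate the other coordinates, and rescale to $2^{1-j}$.
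\item If $d=1$, rescale down to $\sigma$ while keeping $\gamma=\xi_{j-1}+2^j\varrho\,(\xi_j-\xi_{j-1})$. Then translate $\gamma$ to $\xi_{j-1}$, which takes exactly one step, and rescale up to $2^{1-j}$.
\end{itemize}
We arrive at $(z,1)$. Finally, we rescale to $\sigma$ while keeping $\gamma=\varrho z$. All durations are integers independent of $u$ and $\nu$. They define $n$, which lies between $4^J$ and $C4^J$. In particular, $\sigma^2/h$ is bounded above and below, and (iii) holds.

At each time $kh$, some prescribed coordinate of $\gamma$ lies in a prescribed set $\Sigma_k$ whose points are at least $\varrho$ apart. This set is one of
\[
2^{-j}\Z,\qquad2^{1-j}\Z,\qquad2^{1-j}\Z+\{0,\varrho\},\qquad\varrho\Z .
\]
The one-step translations for $d=1$, during which different labels cross, have no grid time in their interior. We let $D_{k,u}$ be the set where the prescribed coordinate lies in $\Sigma_k+\varrho(kh)L_u$. These sets are disjoint in $u$. Given $Y_0$, the density of $Y_k$ is at most $(\sigma w_u)^{-d}$, so (i) holds.

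Since $|Y_1-Y_0|\le\sqrt d\,\sigma$, this density bound and \eqref{cost} show that the first step costs at most $C(1+\ln u)$. Given $Y_0$, the process $Y(t)$ is a diffusion with unit volatility. In every move,
\[
|\dot\varrho|\le C/\varrho,\qquad|\dot\gamma|\le C(1+|z|)/\varrho .
\]
The mean square of its drift is thus at most $C(u^4+|z|^2)/\varrho^2$. By Girsanov's theorem and convexity of entropy, the remaining steps cost at most $C(u^4+|z|^2)\int\varrho^{-2}\d t$. A translation contributes $h/\sigma^2$ to this integral, and a rescaling contributes $2(h/\sigma^2)|\ln(\varrho_1/\varrho_0)|$. Each $j$ therefore contributes $O(1)$ if $d\ge2$, and $O(J)$ if $d=1$. The last rescaling contributes $O(J)$. This proves (ii).
\end{proof}

\subsection{The short-memory generator}

\begin{proof}[Proof of Proposition \ref{upper}]
Arrange the positive weights in decreasing order. Then $p_u\le Cu^{-6}$. Finite entropy relative to a Gaussian law implies that $\mu$ has a finite second moment and that $\int\mu\ln^+\mu<\infty$. Since $p_u\prod_i\nu_{u,i}\le\mu$ and $S(\nu_{u,i})\le0$,
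\[
\sum_up_u\sum_i|S(\nu_{u,i})|\le\int\mu\ln^+\mu+\sum_up_u\ln\frac1{p_u}<\infty .
\]
Hence $\sum_up_uB_u<\infty$, where $B_u=u^4+\sum_{i=1}^N\big(|z_{u,i}|^2+|S(\nu_{u,i})|\big)$.

Let $J\ge1$ be the least integer with $T4^{-J}\le\delta$, and let $\nu_{u,0}$ be the point mass at $0$. Fix $u$. For $0\le i<N$, apply Lemma \ref{funnel} with $\Delta=t_{i+1}-t_i$ to $\nu_{u,i}$ and, independently, to $\nu_{u,i+1}$. Call the resulting sequences $Y$ and $Y'$, and place
\[
Y_0,Y_1,\dots,Y_n,Y_n',\dots,Y_1',Y_0'
\]
on the grid of step $h\le\delta/2$ in $[t_i,t_{i+1}]$. Consider the Markov chain on the union of these grids that has the same laws of consecutive pairs. Let $\P_u$ be its interpolation by Brownian bridges. The middle transition of each interval does not depend on the current state. The values at $t_1,\dots,t_N$ are therefore independent, with laws $\nu_{u,i}$. So $\P=\sum_up_u\P_u$ satisfies $\P_\Tc=\mu$.

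By (iii), a middle step costs at most $CB_u$. For the reversed steps, \eqref{cost} gives
\[
c_h(Y'_{k+1},Y'_k)=c_h(Y'_k,Y'_{k+1})+S(Y'_{k+1})-S(Y'_k).
\]
The additional terms sum to $S(Y_n')-S(Y_0')\le|S(\nu_{u,i+1})|$. Thus $\Hc(\P_u|\W)\le CB_uJ^{\mathsf p}$, and convexity gives $\Hc(\P|\W)\le C\psi_d(\delta)$.

It remains to check the criterion of Lemma \ref{markov}, which is trivial for $t\le\delta$. For $t>\delta$, the window contains the last two grid times $s'<s\le t$. At least one of them is outside $\{t_0,\dots,t_N\}$, and by (i) the position at that time determines $u$. Under $\P_u$, the law of the future given $\Fc_t$ depends only on $(X_s,X_t)$. Under $\P$ it therefore depends only on the window.
\end{proof}

\begin{rem}
On the refined grid, $\P$ is a Markov chain of order two, interpolated by Brownian bridges. It is therefore the SBTS diffusion of \cite{HHP} for that chain. Under {\rm(M)}, the finite-order assumption of \cite{ABCP} can thus be met exactly, with order two, by inserting suitable auxiliary observations. Theorem \ref{main} gives the least order of entropy at which this can be done for a non-Markov $\mu$ as the mesh tends to zero.
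\end{rem}

\section{Examples}

We consider the scalar models of \cite[Section 5]{HHP}.

\subsection{Autoregressive model}

Here $(X_{t_1},X_{t_2})$ is a nondegenerate Gaussian vector, and $X_{t_3}=-X_{t_2}+\sqrt{|X_{t_1}|}+\varepsilon_3$ with independent Gaussian noise. The law has a density and is not Markov. Hence $V(\delta,\eta)\asymp\ln^2(1/\delta)$ for every sufficiently small $\eta>0$.

\subsection{GARCH model}

Let $X_{t_{i+1}}=(\alpha_0+\alpha_1X_{t_i}^2+\alpha_2X_{t_{i-1}}^2)^{1/2}\varepsilon_{i+1}$, with positive coefficients, fixed initial values, i.i.d.\ centered Gaussian noises and $N\ge3$. The conditional variance depends on $X_{t_{i-1}}$, so the law is not Markov. All moments are finite. The derivatives of $\ln\mu$ are rational functions whose denominators are bounded away from zero. Proposition \ref{smooth} applies, and $V(\delta,0)\asymp\ln^2(1/\delta)$.

\subsection{Fractional Brownian motion}

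Let $t_i=iT/N$ with $N\ge3$, and let $H\in(0,1)$. The law is a nondegenerate Gaussian, so Proposition \ref{smooth} applies. With $\Sigma$ its covariance matrix, the Markov property requires $\Sigma_{13}\Sigma_{22}=\Sigma_{12}\Sigma_{23}$, that is,
\[
3-3\cdot2^{2H}+3^{2H}=0 .
\]
A sum of three real exponentials has at most two zeros, and here they are $H=\frac12$ and $H=1$. Hence $V(\delta,0)\asymp\ln^2(1/\delta)$ for every $H\neq\frac12$.

If an independent Brownian coordinate is appended to the data, the target is still Gaussian and non-Markov, but $d=2$. The cost of exact generation then drops to order $\ln(1/\delta)$.

\end{document}
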